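\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{appprop}[lemma]{Proposition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Bth}{\boldsymbol{\theta}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bd}{\mathbf{d}}
\newcommand{\BC}{\mathbf{C}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the expected error formulas for\\ Gaussian process emulated MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result behind the sequential design strategy of Gaussian process (GP) emulated Metropolis-Hastings sampling. This result, due to J\"arvenp\"a\"a and Corander, expresses the expected error and the expected variance of an accept/reject decision through Owen's T function, and shows that the same evaluation locations minimise both. Our main observation is that, by symmetry, each quantity is the expectation of the acceptance indicator times the sign of a centred Gaussian variable. One elementary integral then gives both formulas. The proof needs no bivariate Gaussian distribution function, reduction formula or table of integrals, and it covers arbitrary GP models, noise variances and batch sizes.
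\end{abstract}

\section{Introduction}\label{sec:intro}

A Metropolis-Hastings (MH) sampler consults the likelihood function at every iteration, which is unaffordable when each evaluation takes many runs of a simulator. One remedy is to base the accept/reject decision on a Gaussian process (GP) surrogate and to run the simulator only when the decision is too uncertain \citep{Meeds2014}. One must then decide where to run it.

\citet{JC2024} answered this question for their GP-MH sampler, in which the GP models the log-likelihood. Their main result has two parts (their Propositions 2 and 3).\footnote{We follow the numbering of the arXiv version in which these propositions are proved in Appendix B.} The first gives exact formulas for the expected error and the expected variance of the decision after a new batch of evaluations. The second deduces that all these criteria are minimised by the batch that most reduces the variance of the log-MH ratio.

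Each closed-form expression is a single value of Owen's T function, but the existing proof reaches it indirectly. First, the expected error is split into three integrals, and the hardest is turned into a bivariate Gaussian cumulative distribution function (CDF) using the tables of \citet{Owen1980}. Owen's reduction formula then converts this CDF into two T functions and two univariate CDFs, after which all terms but one cancel or vanish. The expected variance needs a different calculation, taken from \citet{Jarvenpaa2019}.

In this paper we obtain both formulas from one argument in which the cancelling terms never arise. We assume only basic properties of jointly Gaussian variables and Fubini's theorem, and the one integral to be evaluated is that of $ze^{-\lambda z^2/2}$.

Section~\ref{sec:background} introduces the setting and reviews earlier work. We state the result in Section~\ref{sec:acq}, explain where the simplification comes from in Section~\ref{sec:interp}, and close with a brief discussion. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:further}, on which that proof does not depend, gives short proofs of the other two propositions of \citet{JC2024}.

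\section{Background}\label{sec:background}

Let $f:\Theta\to\mathbb{R}$ be the log-likelihood, $\pi$ the prior density and $q$ the proposal density. Given the evaluations $\D_t$ collected so far, we suppose that $f$ is a GP with mean function $m_t$ and covariance function $c_t$. These functions are arbitrary, so the hierarchical GP model of \citet{JC2024} is included. All probabilities and expectations below are conditional on $\D_t$.

\subsection{The MH acceptance test under a GP model}\label{subsec:mh}

Fix the current point $\Bth$ and the proposed point $\Bth'$. The log-MH ratio is
\begin{equation*}
X \eqdef f(\Bth')-f(\Bth)+r,\qquad
r\eqdef\log\frac{\pi(\Bth')q(\Bth\mid\Bth')}{\pi(\Bth)q(\Bth'\mid\Bth)}.
\end{equation*}
We take $r$ to be finite, since otherwise the decision does not involve $f$. Then $X\sim\Normal(\mu_t,\sigma_t^2)$ with
\begin{equation*}
\mu_t = m_t(\Bth')-m_t(\Bth)+r,\qquad
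\sigma_t^2 = c_t(\Bth,\Bth)+c_t(\Bth',\Bth')-2c_t(\Bth,\Bth').
\end{equation*}
For $u\in[0,1]$ we write $\tilde u\eqdef\log u$ and $\kappa_u(x)\eqdef\indic_{x\ge\tilde u}$. An exact sampler draws $u$ uniformly and accepts $\Bth'$ if $\kappa_u(X)=1$. GP-MH replaces the ratio $e^X$ by its median $e^{\mu_t}$, so its decision is $\kappa_u(\mu_t)$. The \emph{conditional} and \emph{unconditional errors} of this decision are
\begin{equation}\label{eq:errors}
\err_{t,u}\eqdef\prob\big(\kappa_u(X)\ne\kappa_u(\mu_t)\mid\D_t\big),\qquad
E_t\eqdef\int_0^1\err_{t,u}\ud u.
\end{equation}

\subsection{Owen's T function}

We denote the standard Gaussian density and CDF by $\varphi$ and $\Phi$. The T function of \citet{Owen1956} is
\begin{equation}\label{eq:T}
T(h,a)\eqdef\frac{1}{2\pi}\int_0^a\frac{e^{-h^2(1+x^2)/2}}{1+x^2}\ud x,\qquad a\in[0,\infty].
\end{equation}
We allow $h=-\infty$, where $T$ vanishes. This definition is all we need to know about $T$.

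\subsection{Related literature}\label{subsec:literature}

Criteria of the same type are used for estimating excursion sets of a GP \citep{Bect2012}. \citet{Chevalier2014} expressed the expected variance of a threshold indicator as a bivariate Gaussian CDF, and \citet{Fossum2021} extended this to vector-valued processes. From that line of work we borrow the device of representing a product of two probabilities by two conditionally independent Gaussian variables. The expected misclassification probability was likewise written through a bivariate CDF by \citet{Chevalier2013} and \citet{Azzimonti2021}. In approximate Bayesian computation, \citet{Jarvenpaa2019} derived expected variances in terms of $T$. Design criteria for surrogate-based inference are reviewed by \citet{Roberts2026}.

The excursion set formulas give a second route to Proposition~\ref{prop:formulas} below. Like the original proof, it has to pass from the bivariate CDF to $T$, and the tool for this is the reduction formula \citep[equation 3.1]{Owen1980}, with its two T terms and its sign-dependent correction. We need only the elementary case in which one of the two thresholds is zero. That case is classical \citep[see also][Section~2]{Komelj2023}: it goes back to \citet{Owen1956} and is equivalent to the formula for the skew-normal CDF in \citet{Azzalini1985}. We prove it directly as Lemma~\ref{lem:T}. Our contribution is the symmetry argument that puts both criteria into this form, which we have not seen used for them before.

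\section{Expected errors and optimal evaluation locations}\label{sec:acq}

Consider a batch $\Bth^*=(\Bth^*_1,\dots,\Bth^*_b)\in\Theta^b$. It produces the evaluations $y^*_j=f(\Bth^*_j)+\epsilon_j$, where the errors $\epsilon_j\sim\Normal(0,\sigma_n^2(\Bth^*_j))$ are independent of each other and of $f$. The covariance matrix of $\By^*$ and its covariance with $X$ are
\begin{equation*}
\BC\eqdef c_t(\Bth^*,\Bth^*)+\operatorname{diag}\big(\sigma_n^2(\Bth^*_1),\dots,\sigma_n^2(\Bth^*_b)\big),\qquad
\Bd\eqdef c_t(\Bth^*,\Bth')-c_t(\Bth^*,\Bth).
\end{equation*}
We define\footnote{If $\BC$ is singular, read $\BC^{-1}$ as the pseudoinverse. The proofs are unchanged because $\Bd$ lies in the range of $\BC$.}
\begin{equation}\label{eq:xi}
\xi_t^2=\xi_t^2(\Bth^*)\eqdef\Bd^\top\BC^{-1}\Bd
=\omega_t(\Bth,\Bth)+\omega_t(\Bth',\Bth')-2\omega_t(\Bth,\Bth'),
\end{equation}
where $\omega_t(\Bth,\Bth')\eqdef c_t(\Bth,\Bth^*)\BC^{-1}c_t(\Bth^*,\Bth')$. The last expression in \eqref{eq:xi} is the one used by \citet{JC2024}.

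A subscript $t+b$ marks the quantities of Section~\ref{subsec:mh} after $\By^*$ has been added to the data. The expected conditional error, the expected unconditional error and the expected variance of the decision are
\begin{equation*}
L_t^{\err,u}\eqdef\mean\,\err_{t+b,u},\qquad
L_t^{E}\eqdef\mean\,E_{t+b},\qquad
L_t^{\mathrm{v},u}\eqdef\mean\,\Var\big(\kappa_u(X)\mid\By^*\big).
\end{equation*}
The outer expectations are over $\By^*$, so all three are functions of $\Bth^*$.

\begin{proposition}[{\citealp[Proposition 2]{JC2024}}]\label{prop:formulas}
Let $\sigma_t>0$, $u\in[0,1]$ and $h\eqdef(\tilde u-\mu_t)/\sigma_t$. For every batch $\Bth^*\in\Theta^b$,
\begin{align}
L_t^{\err,u}&=2T\bigg(h,\frac{\sqrt{\sigma_t^2-\xi_t^2}}{\xi_t}\bigg),\label{eq:Lcond}\\
L_t^{E}&=\int_0^1L_t^{\err,u}\ud u,\label{eq:Luncond}\\
L_t^{\mathrm{v},u}&=2T\bigg(h,\sqrt{\frac{\sigma_t^2-\xi_t^2}{\sigma_t^2+\xi_t^2}}\bigg).\label{eq:Lvar}
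\end{align}
When $\xi_t=0$, the second argument in \eqref{eq:Lcond} is read as $\infty$.
\end{proposition}

The batch enters these formulas only through $\xi_t^2$, so a single optimisation serves all the criteria.

\begin{proposition}[{\citealp[Proposition 3]{JC2024}}]\label{prop:opt}
Every batch
\begin{equation}\label{eq:opt}
\Bth_{\mathrm{opt}}\in\arg\max_{\Bth^*\in\Theta^b}\xi_t^2(\Bth^*)
\end{equation}
is a global minimiser of $\sigma_{t+b}^2=\Var(X\mid\By^*)$, of $L_t^E$, and of $L_t^{\err,u}$ and $L_t^{\mathrm{v},u}$ for each $u\in[0,1]$. If $u>0$, none of the four criteria has any other global minimiser.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}.

\section{Interpretation of the proof}\label{sec:interp}

Both closed-form expressions measure how often two decisions disagree. For the expected error we compare the exact decision $\kappa_u(X)$ with the decision at the updated mean $M=\mu_{t+b}$. For the expected variance we compare it with the decision at a second draw $X'$ from the updated posterior. As $\kappa_u$ is non-decreasing,
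\begin{equation}\label{eq:sign}
|\kappa_u(x)-\kappa_u(x')|=\big(\kappa_u(x)-\kappa_u(x')\big)\sgn(x-x')\qquad\text{for all }x,x'\in\mathbb{R},
\end{equation}
where $\sgn 0=0$. The right-hand side is linear in the two indicators, and symmetry disposes of the second one. What remains is
\begin{equation*}
L_t^{\err,u}=\mean\big[\kappa_u(X)\sgn(X-M)\big],\qquad
L_t^{\mathrm{v},u}=\mean\big[\kappa_u(X)\sgn(X-X')\big].
\end{equation*}

Only $X$ is now compared with $\tilde u$. It is therefore natural to condition on $X$, whereas the original proof conditions on the future data. Given $X$, the mean of either sign is $2\Phi(az)-1$, where $z$ is the standardised value of $X$ and $a$ is a constant. Integrating against $\varphi(z)$ over $z\ge h$ gives $2T(h,a)$. This explains why \eqref{eq:Lcond} and \eqref{eq:Lvar} share their first argument. Their second arguments differ because the correlation of $X$ with $X-X'$ is $1/\sqrt2$ times its correlation with $X-M$.

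Geometrically, the sign in \eqref{eq:sign} cuts the plane along a line through the mean and the point $(\tilde u,\tilde u)$. A cut of this kind also underlies the reduction formula of \citet{Owen1956}. Here the line is the diagonal $x=x'$ for every $u$, so there are no slopes to compute and no configurations to distinguish.

\section{Summary and discussion}

We proved the expected error formulas of GP-MH, and the optimality of its design rule, from the identity \eqref{eq:sign} and one elementary integral. The statements belong to \citet{JC2024}, and we have only made their boundary cases explicit. The proof uses nothing about $X$ except that it is jointly Gaussian with the new observations, so it also applies to the pointwise criteria used for excursion sets. Like the original result, it concerns a single decision under a GP model with fixed hyperparameters. It does not address how the errors accumulate along the chain.

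\appendix
\numberwithin{equation}{section}

\section{Proofs of the results of Section~\ref{sec:acq}}\label{app:proofs}

We begin with the classical integral mentioned in Section~\ref{subsec:literature}.

\begin{lemma}\label{lem:T}
Let $Z$ and $V$ be jointly Gaussian, each with distribution $\Normal(0,1)$, and let their correlation be $\rho\in[0,1]$. Put $a\eqdef\rho/\sqrt{1-\rho^2}\in[0,\infty]$. Then, for every $h\in[-\infty,\infty)$,
\begin{equation*}
\mean[\indic_{Z\ge h}\sgn V]=2T(h,a).
\end{equation*}
\end{lemma}

\begin{proof}
Given $Z=z\neq0$ we have $V\sim\Normal(\rho z,1-\rho^2)$, so the conditional mean of $\sgn V$ is $2\Phi(az)-1=2\int_0^a z\varphi(xz)\ud x$. Since $\int_0^a|z|\varphi(xz)\ud x\le1/2$, Fubini's theorem gives
\begin{equation*}
\mean[\indic_{Z\ge h}\sgn V]
=\frac1\pi\int_0^a\!\int_h^\infty ze^{-z^2(1+x^2)/2}\ud z\ud x
=\frac1\pi\int_0^a\frac{e^{-h^2(1+x^2)/2}}{1+x^2}\ud x=2T(h,a).\qedhere
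\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formulas}]
Put $M\eqdef\mu_t+\Bd^\top\BC^{-1}(\By^*-\mean\By^*)$ and $R\eqdef X-M$. The centred variable $R$ is jointly Gaussian with $\By^*$ and uncorrelated with it, hence independent of it. As $\Var M=\xi_t^2$, we get
\begin{equation}\label{eq:update}
\mu_{t+b}=M,\qquad \sigma_{t+b}^2=\Var R=\sigma_t^2-\xi_t^2.
\end{equation}
Write $s\eqdef\sigma_{t+b}$. If $s=0$, then $X=M$ and both sides of \eqref{eq:Lcond} and \eqref{eq:Lvar} vanish, so let $s>0$.

Let $R'$ be a copy of $R$ independent of $(\By^*,R)$, and put $X'\eqdef M+R'$. Given $\By^*$, the indicators $\kappa_u(X)$ and $\kappa_u(X')$ are independent and identically distributed, so the probability that they differ is twice their variance. By \eqref{eq:errors}, the tower property and \eqref{eq:sign},
\begin{align}
L_t^{\err,u}&=\mean|\kappa_u(X)-\kappa_u(M)|
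=\mean\big[(\kappa_u(X)-\kappa_u(M))\sgn R\big]\nonumber\\
&=\mean[\kappa_u(X)\sgn R],\label{eq:key1}\\
L_t^{\mathrm{v},u}&=\tfrac12\mean|\kappa_u(X)-\kappa_u(X')|
=\tfrac12\mean\big[(\kappa_u(X)-\kappa_u(X'))\sgn(R-R')\big]\nonumber\\
&=\mean[\kappa_u(X)\sgn(R-R')].\label{eq:key2}
\end{align}
The last step in \eqref{eq:key1} holds because $\sgn R$ has mean zero and is independent of $M$. The last step in \eqref{eq:key2} follows by exchanging $R$ and $R'$ in the term containing $X'$.

Now $\kappa_u(X)=\indic_{Z\ge h}$ for $Z\eqdef(X-\mu_t)/\sigma_t$. Both $R$ and $R-R'$ have covariance $s^2$ with $X$, so we may apply Lemma~\ref{lem:T} with
\begin{align*}
V&=\frac{R}{s}, & \rho^2&=\frac{s^2}{\sigma_t^2}, &
a^2&=\frac{s^2}{\sigma_t^2-s^2}=\frac{\sigma_t^2-\xi_t^2}{\xi_t^2} && \text{in \eqref{eq:key1}},\\
V&=\frac{R-R'}{\sqrt2\,s}, & \rho^2&=\frac{s^2}{2\sigma_t^2}, &
a^2&=\frac{s^2}{2\sigma_t^2-s^2}=\frac{\sigma_t^2-\xi_t^2}{\sigma_t^2+\xi_t^2} && \text{in \eqref{eq:key2}}.
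\end{align*}
This gives \eqref{eq:Lcond} and \eqref{eq:Lvar}. Equation \eqref{eq:Luncond} is Fubini's theorem applied to \eqref{eq:errors}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
If $\sigma_t=0$, then $\xi_t^2$ and all four criteria vanish for every batch. If $u=0$, then $L_t^{\err,u}$ and $L_t^{\mathrm{v},u}$ do. Otherwise $h$ is finite and does not depend on $\Bth^*$, and $T(h,\cdot)$ is strictly increasing by \eqref{eq:T}. The second arguments in \eqref{eq:Lcond} and \eqref{eq:Lvar} are strictly decreasing in $\xi_t^2\in[0,\sigma_t^2]$. Hence so are $L_t^{\err,u}$ and $L_t^{\mathrm{v},u}$. The same holds for $L_t^E$ by \eqref{eq:Luncond} and for $\sigma_{t+b}^2$ by \eqref{eq:update}.
\end{proof}

\section{Some further analysis}\label{app:further}

\subsection{Optimality of the median}

The following standard fact of decision theory is Proposition~1 of \citet{JC2024}. It justifies the decision rule of Section~\ref{subsec:mh}.

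\begin{appprop}
Let $m$ be any median of a real-valued random variable $\gamma$. Then $\hat\gamma=m$ minimises $\prob(\indic_{\gamma\ge u}\ne\indic_{\hat\gamma\ge u})$ for every $u$, and hence also its integral over $u\in[0,1]$.
\end{appprop}

\begin{proof}
The only possible values are $\prob(\gamma<u)$ and $\prob(\gamma\ge u)$, which sum to one. The choice $\hat\gamma=m$ gives $\prob(\gamma<u)\le\prob(\gamma<m)\le1/2$ if $u\le m$, and $\prob(\gamma\ge u)\le\prob(\gamma>m)\le1/2$ if $u>m$.
\end{proof}

\subsection{Worst case bounds after an optimal batch}

Let $\bar\sigma_n\eqdef\max\{\sigma_n(\Bth),\sigma_n(\Bth')\}$ and $k\eqdef\lfloor b/2\rfloor$, and read $\bar\sigma_n/\sqrt k$ as $\infty$ when $k=0$. Define
\begin{equation*}
G(\mu,c)\eqdef\Phi\Big(\frac{\mu}{c}\Big)+e^{\mu+c^2/2}\Big[\Phi\Big(-\frac{\mu+c^2}{c}\Big)-2\Phi(-c)\Big].
\end{equation*}

\begin{appprop}
Let $b\ge0$ locations be chosen by \eqref{eq:opt}, let $0<\varepsilon<1/2$, and let $c>0$ satisfy $c\ge\min\{\sigma_t,\sqrt2\,\bar\sigma_n/\sqrt k\}$. Then, for every value of $\By^*$,
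\begin{equation*}
\prob_u(\err_{t+b,u}\ge\varepsilon)\le1-e^{2\Phi^{-1}(\varepsilon)c},\qquad
E_{t+b}\le\max_{\mu\le0}G(\mu,c),
\end{equation*}
where $\prob_u$ refers to $u$ drawn uniformly from $[0,1]$.
\end{appprop}

If $t=0$ and the prior variance of $f$ is a constant $\sigma_s^2>0$, then $\sigma_0\le2\sigma_s$. We may then take $c=2\min\{\sigma_s,\bar\sigma_n/\sqrt k\}$, which gives the bounds in Proposition~C.1 of \citet{JC2024}.

\begin{proof}
By \eqref{eq:update}, $s=\sigma_{t+b}\le\sigma_t$. If $k\ge1$, consider a batch containing $k$ evaluations at each of $\Bth$ and $\Bth'$. The difference of the two sample means estimates $X-r$ with mean squared error at most $2\bar\sigma_n^2/k$. The conditional mean does at least as well, and the optimal batch does at least as well as this batch. Thus $s\le c$. As $X\mid\By^*\sim\Normal(M,s^2)$, it follows that
\begin{equation}\label{eq:errbound}
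\err_{t+b,u}\le\Phi(-|M-\tilde u|/c).
\end{equation}
The event $\err_{t+b,u}\ge\varepsilon$ therefore confines $-\tilde u$ to an interval of length $\ell=-2\Phi^{-1}(\varepsilon)c$. The variable $-\tilde u$ has the decreasing density $e^{-x}$ on $[0,\infty)$, so such an interval has probability at most $1-e^{-\ell}$. This is the first bound.

Since $\tilde u\le0$, \eqref{eq:errbound} remains true with $M$ replaced by $\mu\eqdef\min\{M,0\}$. Keep $\By^*$ fixed and let $Y\sim\Normal(\mu,c^2)$. By \eqref{eq:sign}, just as in \eqref{eq:key1},
\begin{equation*}
\Phi(-|\mu-\tilde u|/c)=\mean|\kappa_u(Y)-\kappa_u(\mu)|=\mean[\kappa_u(Y)\sgn(Y-\mu)].
\end{equation*}
Integrating over $u\in[0,1]$ gives
\begin{equation*}
E_{t+b}\le\mean[\min\{1,e^Y\}\sgn(Y-\mu)]
=\prob(Y\ge0)+\mean[e^Y\indic_{Y<0}]-2\mean[e^Y\indic_{Y<\mu}].
\end{equation*}
Completing the square shows that $\mean[e^Y\indic_{Y<x}]=e^{\mu+c^2/2}\Phi((x-\mu-c^2)/c)$, so the right-hand side equals $G(\mu,c)$. The maximum over $\mu\le0$ is attained because $G(\cdot,c)$ is continuous and positive there and tends to zero at $-\infty$.
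\end{proof}

\begin{thebibliography}{99}

\bibitem[Azzalini(1985)]{Azzalini1985}
A.~Azzalini. A class of distributions which includes the normal ones. \emph{Scandinavian Journal of Statistics}, 12:171--178, 1985.

\bibitem[Azzimonti et~al.(2021)]{Azzimonti2021}
D.~Azzimonti, D.~Ginsbourger, C.~Chevalier, J.~Bect, and Y.~Richet. Adaptive design of experiments for conservative estimation of excursion sets. \emph{Technometrics}, 63:13--26, 2021. arXiv:1611.07256.

\bibitem[Bect et~al.(2012)]{Bect2012}
J.~Bect, D.~Ginsbourger, L.~Li, V.~Picheny, and E.~Vazquez. Sequential design of computer experiments for the estimation of a probability of failure. \emph{Statistics and Computing}, 22:773--793, 2012.

\bibitem[Chevalier(2013)]{Chevalier2013}
C.~Chevalier. \emph{Fast uncertainty reduction strategies relying on Gaussian process models}. PhD thesis, University of Bern, 2013.

\bibitem[Chevalier et~al.(2014)]{Chevalier2014}
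C.~Chevalier, J.~Bect, D.~Ginsbourger, E.~Vazquez, V.~Picheny, and Y.~Richet. Fast parallel kriging-based stepwise uncertainty reduction with application to the identification of an excursion set. \emph{Technometrics}, 56:455--465, 2014.

\bibitem[Fossum et~al.(2021)]{Fossum2021}
T.~O. Fossum, C.~Travelletti, J.~Eidsvik, D.~Ginsbourger, and K.~Rajan. Learning excursion sets of vector-valued Gaussian random fields for autonomous ocean sampling. \emph{The Annals of Applied Statistics}, 15:597--618, 2021. arXiv:2007.03722.

\bibitem[J\"arvenp\"a\"a and Corander(2024)]{JC2024}
M.~J\"arvenp\"a\"a and J.~Corander. Approximate Bayesian inference from noisy likelihoods with Gaussian process emulated MCMC. \emph{Journal of Machine Learning Research}, 25(366):1--55, 2024. arXiv:2104.03942.

\bibitem[J\"arvenp\"a\"a et~al.(2019)]{Jarvenpaa2019}
M.~J\"arvenp\"a\"a, M.~U. Gutmann, A.~Pleska, A.~Vehtari, and P.~Marttinen. Efficient acquisition rules for model-based approximate Bayesian computation. \emph{Bayesian Analysis}, 14:595--622, 2019. arXiv:1704.00520.

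\bibitem[Komelj(2023)]{Komelj2023}
J.~Komelj. The bivariate normal integral via Owen's T function as a modified Euler's arctangent series. \emph{American Journal of Computational Mathematics}, 13:476--504, 2023. arXiv:2312.00011.

\bibitem[Meeds and Welling(2014)]{Meeds2014}
E.~Meeds and M.~Welling. GPS-ABC: Gaussian process surrogate approximate Bayesian computation. In \emph{Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence}, 2014.

\bibitem[Owen(1956)]{Owen1956}
D.~B. Owen. Tables for computing bivariate normal probabilities. \emph{The Annals of Mathematical Statistics}, 27:1075--1090, 1956.

\bibitem[Owen(1980)]{Owen1980}
D.~B. Owen. A table of normal integrals. \emph{Communications in Statistics: Simulation and Computation}, 9:389--419, 1980.

\bibitem[Roberts et~al.(2026)]{Roberts2026}
A.~G. Roberts, M.~C. Dietze, and J.~H. Huggins. Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646, 2026.

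\end{thebibliography}

\end{document}
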